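\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\WW}{\mathrm{WW}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Online bandwidth selection for the Wolverton-Wagner estimator]{Online Bandwidth
Selection for the Wolverton-Wagner Estimator with the Sinc Kernel: Oracle Risk and Number
of Selections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For independent observations with a bounded density on $\R$, we study the Wolverton-Wagner
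estimator with the sinc kernel when each bandwidth is fixed before its observation arrives.
An exact formula for the MISE shows that one bandwidth sequence is optimal at all sample
sizes, and that its risk never exceeds that of the best non-recursive estimator with the
same kernel. An online rule attains this risk up to a factor $1+\varepsilon$ and a term
$O((\log\log n)^6/n)$. Up to time $N$, it runs a selection at most
$(1+o(1))\log\log N/\log\frac{4\beta+2}{4\beta+1}$ times if the Fourier energy of the
density beyond frequency $D$ is $D^{-2\beta+o(1)}$, and at most
$(2r+o(1))\log N/\log\log N$ times if this energy is $\exp(-D^{r+o(1)})$. When the density
is also bounded away from zero on an interval, both numbers are optimal, constants included.
The lower bound covers every procedure which satisfies such an oracle inequality with some
constant factor, and which fixes at each selection the date of the next one and the kernels
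used in between.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Let $X_1,X_2,\dots$ be a stream of independent real random variables with a common density
$f$. For a kernel $K$, write $K_h=K(\cdot/h)/h$. The estimator of Parzen \cite{Par} and
Rosenblatt \cite{Ros} applies one bandwidth to the whole sample, while that of Wolverton and
Wagner \cite{WW} (WW) gives each observation its own:
\[
\widehat f_{n,h}:=\frac1n\sum_{k=1}^nK_h(\cdot-X_k),\qquad
\widehat f_{n,\mathbf h}:=\frac1n\sum_{k=1}^nK_{h_k}(\cdot-X_k).
\]
The advantage of the second one is the recursion
\begin{equation}\label{rec}
\widehat f_{n,\mathbf h}=\frac{n-1}n\,\widehat f_{n-1,\mathbf h}+\frac1nK_{h_n}(\cdot-X_n),
\end{equation}
which is available as long as $h_1,\dots,h_{n-1}$ are not revised when $X_n$ arrives.

Two difficulties are attached to (\ref{rec}). The first is a loss of efficiency: for
second-order kernels and twice differentiable densities, the optimal asymptotic risk is larger
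than that of $\widehat f_{n,h}$, see Hall and Patil \cite{HP}, Amiri \cite{Am} and Mokkadem
{\it et al.} \cite{MPS}. The second is that data-driven methods do revise past bandwidths.
Comte and Marie \cite{CM} extended the methods of Goldenshluger and Lepski \cite{GL} and of
Lacour {\it et al.} \cite{LMR} to the family $h_k=k^{-\gamma}$. They obtained an oracle
inequality with leading constant $1+\varepsilon$, but their selected $\gamma$ depends on the
whole sample. They then tried two remedies numerically. One freezes $\gamma$ after a
preliminary sample; it is cheap, but comes with no guarantee. The other updates all the
candidate estimators and selects among them after every observation.

This leaves two questions. Can a single recursion, whose bandwidths are never revised, be as
good as the best choice in hindsight? If so, how often must a selection be run? We answer both
for the mean integrated squared error (MISE) and the sinc kernel, which is the rescaled limit
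of the higher order kernels used in \cite{CM}.
\begin{enumerate}
\item For every square integrable density, the MISE of the WW estimator with non-increasing
bandwidths chosen from the past is \emph{exactly} a weighted average of Parzen-Rosenblatt
risks at the sample sizes $1,3,\dots,2n-1$. As a result, one bandwidth sequence is optimal for
all $n$, and it is at least as good as the best non-recursive sinc estimator for every $n$.
\item For every bounded density, an online rule attains this optimal risk up to a factor
$1+\varepsilon$ and a term $O((\log\log n)^6/n)$.
\item For bounded densities whose Fourier energy beyond frequency $D$ decays like
$D^{-2\beta}$, respectively $\exp(-D^r)$, the number of selections made by this rule up to
time $N$ is asymptotically at most
\[
\frac{\log\log N}{\log\frac{4\beta+2}{4\beta+1}},\qquad\text{respectively}\qquad
\frac{2r\log N}{\log\log N}.
\]
If the density is bounded away from zero on an interval, no procedure satisfying a comparable
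oracle inequality, and planned in advance between selections, can make asymptotically fewer.
This holds whatever its kernels. In the first case, it holds even if only the minimax rates
are required.
\end{enumerate}

Recursive estimators have been tuned by plug-in under a fixed regularity assumption (Slaoui
\cite{Sl}, Yang and Yao \cite{YY}). In regression, they have also been tuned by running several
candidates in parallel (Gu and Lafferty \cite{GuL}, Zhang and Lei \cite{ZL}), and the memory
needed by one-pass estimators is studied by Quan and Lin \cite{QL}. We know of no earlier online
rule which competes with all bandwidth sequences with leading constant one, and of no earlier
lower bound on the number of selections.

Several ingredients are classical. The non-recursive sinc estimator is studied by Davis
\cite{Da} and Glad {\it et al.} \cite{GHU}, and recursive projection estimators go back at least
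to Rutkowski \cite{Ru}. Our criterion is least-squares cross-validation (Rudemo \cite{Rud},
Stone \cite{St}), extrapolated to a future sample size. Extrapolation works because quadratic
functionals are easier to estimate than the density itself (Bickel and Ritov \cite{BR}); Kong
and Valiant \cite{KV} use this fact in a similar way for linear models. The lower bound uses
the random perturbations of Ingster \cite{In}. Counting the times at which a policy is revised
is borrowed from batched bandits (Perchet {\it et al.} \cite{PRCS}, Gao {\it et al.}
\cite{GHRZ}), where $\log\log N$ also appears.

Section \ref{exact} gives the formula for the MISE and its consequences. The online rule is
defined and studied in Section \ref{online}, and the lower bound is stated in Section
\ref{lower}. Section \ref{conclusion} contains concluding remarks, and Section \ref{proofs}
the proofs.

\medskip\noindent\textbf{Notation.}
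\begin{enumerate}
\item The norm and inner product of $\mathbb L^2(\R)$ are $\|\cdot\|_2$ and
$\langle\cdot,\cdot\rangle$. The Fourier transform is $g^*(t):=\int e^{-2i\pi tx}g(x)dx$.
\item From now on, $K(x):=\sin(\pi x)/(\pi x)$. We often index a bandwidth by
$D=1/h\in[0,\infty)$, with $K_\infty:=0$. Then $K_{1/D}^*=\mathbf 1_{[-D/2,D/2]}$, and
$\Pi_Dg:=K_{1/D}*g$ is an orthogonal projection.
\item For a density $f\in\mathbb L^2(\R)$,
\[
Q(D):=\|\Pi_Df\|_2^2,\qquad B(D):=\|f\|_2^2-Q(D),\qquad V(D):=D-Q(D).
\]
Since $|f^*|\le1$, we have $V\ge0$. We write $B_f$ when the density has to be specified.
\item For an estimator $\widehat f_n$, $\MISE_n(f):=\E_f\|\widehat f_n-f\|_2^2$. We set
$\mathcal F_n:=\sigma(X_1,\dots,X_n)$.
\item $\mathcal H(\beta,L)$ is the set of densities $g$ with $\|g\|_\infty\le L$ and
$B_g(D)\le L^2D^{-2\beta}$ for all $D>0$. It is a Nikol'ski ball written in the Fourier
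domain.
\end{enumerate}

\section{An exact formula for the MISE of Wolverton-Wagner's estimator}\label{exact}
In this section, $f\in\mathbb L^2(\R)$. The risk of the Parzen-Rosenblatt estimator based on
$m$ observations, and its minimum, are
\[
R_m(h):=B(1/h)+\frac{V(1/h)}m,\qquad R_m^{\PR}(f):=\min_{h\in(0,\infty]}R_m(h).
\]
We allow random bandwidths of the following kind.

\begin{assumption}\label{Aonline}
Each $h_k$ is $\mathcal F_{k-1}$-measurable, and $h_1\ge h_2\ge\dots>0$.
\end{assumption}

\begin{theorem}\label{identity}
Under Assumption \ref{Aonline}, for every $n\ge1$,
\[
\E\|\widehat f_{n,\mathbf h}-f\|_2^2=\frac1{n^2}\sum_{k=1}^n(2k-1)\,\E\big(R_{2k-1}(h_k)\big).
\]
\end{theorem}

The $k$-th term involves neither $n$ nor the other bandwidths, so the terms can be minimized one
at a time. The $k$-th observation should receive the bandwidth that would be best for a sample
of size $2k-1$. Set
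\[
R_n^{\WW}(f):=\frac1{n^2}\sum_{k=1}^n(2k-1)R_{2k-1}^{\PR}(f).
\]

\begin{corollary}\label{oracle}
For each $k$, let $h_k^\circ$ be a minimizer of $R_{2k-1}$.
\begin{enumerate}
\item The sequence $(h_k^\circ)$ is non-increasing, and for every $n$ its MISE equals
$R_n^{\WW}(f)$. No deterministic sequence, and no random sequence satisfying Assumption
\ref{Aonline}, has a smaller MISE.
\item For every $n\ge1$,
\[
\tfrac34R_n^{\PR}(f)\le R_n^{\WW}(f)\le R_n^{\PR}(f).
\]
\item If $B(D)\sim cD^{-2\beta}$ as $D\to\infty$, with $c,\beta>0$, and if
$\gamma:=1/(2\beta+1)$, then
\[
\frac{R_n^{\WW}(f)}{R_n^{\PR}(f)}\longrightarrow\frac{2^\gamma}{1+\gamma}<1.
\]
\end{enumerate}
\end{corollary}

So the loss of efficiency known for second-order kernels disappears with the sinc kernel. The
next result bounds what is lost by restricting attention to this kernel.

\begin{proposition}\label{other}
Let $\mathcal K_1,\dots,\mathcal K_n\in\mathbb L^2(\R)$ be deterministic kernels whose Fourier
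transforms are even, $[0,1]$-valued and non-increasing on $\R_+$. Then
\[
R_n^{\WW}(f)\le\frac{25}{16}\,
\E\Big\|\frac1n\sum_{k=1}^n\mathcal K_k(\cdot-X_k)-f\Big\|_2^2+\frac{\|f\|_2^2}{4n^2}.
\]
\end{proposition}

\noindent\textbf{Remark.} The Gaussian-type kernels of \cite{CM} have Fourier transforms
$1-(1-e^{-2\pi^2t^2})^j$, $j=1,\dots,4$. Proposition \ref{other} applies to them with any
deterministic bandwidths, constant or not. After dilation, these transforms tend to $K^*$
almost everywhere as $j\to\infty$.

\section{Online selection of the bandwidths}\label{online}
\subsection{Estimator and oracle inequality}
Up to a term which does not depend on $D$, $(2k-1)R_{2k-1}(1/D)$ equals $D-2kQ(D)$. An
unbiased estimator of $Q(D)$ from the first $n$ observations is
\[
\widehat Q_n(D):=\frac1{n(n-1)}\sum_{1\le i\ne j\le n}K_{1/D}(X_i-X_j).
\]
For $k>n\ge16$, let $\widehat D_{n,k}$ be the smallest element of
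\[
\arg\min_{D\in\{1,\dots,n^2\}}\big(D-2k\,\widehat Q_n(D)\big).
\]
This is the proposal made at time $n$ for the future observation $X_k$. To decide how far ahead
it can be trusted, define for $x\ge1$
\[
\lambda_n(x):=6+\log x+\log\log n,\qquad\varrho_n(x):=\frac{\sqrt x}{\lambda_n(x)^3},
\]
and say that $k$ is \emph{safe at time $n$} if
\begin{equation}\label{safe}
k\le n\max\big(2,\varrho_n(\widehat D_{n,k})\big).
\end{equation}
The rule is the following. Put $\tau_1:=16$, and $\widehat D_k:=1$ for $k\le16$. At each
selection time $n=\tau_j$:
\begin{itemize}
\item let $\tau_{j+1}$ be the largest power of $2$ such that every $k\in(n,\tau_{j+1}]$ is
safe at time $n$;
\item for these $k$, put $\widehat D_k:=\widehat D_{n,k}$ and
$\widehat h_k:=1/\max_{l\le k}\widehat D_l$.
\end{itemize}
With $\widehat h_k:=1$ for $k\le16$, the sequence $\widehat{\mathbf h}$ satisfies Assumption
\ref{Aonline}, and $2\tau_j\le\tau_{j+1}\le\tau_j^2$. Between two selections, the data enter
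only through the recursion (\ref{rec}). The rule uses no information on $f$.

\begin{theorem}\label{upper}
For every $A\ge1$ and $\varepsilon\in(0,1)$, there is a constant $c=c(A,\varepsilon)$ such
that, for every density with $\|f\|_\infty\le A$ and every $n\ge16$,
\[
\E\|\widehat f_{n,\widehat{\mathbf h}}-f\|_2^2\le(1+\varepsilon)R_n^{\WW}(f)
+c\,\frac{(\log\log n)^6}n.
\]
\end{theorem}

\noindent\textbf{Remark.} By Corollary \ref{oracle}, $R_n^{\WW}(f)$ may be replaced here by
the risk of any WW or Parzen-Rosenblatt sinc estimator, with deterministic bandwidths chosen
in view of $f$ and $n$. This includes the family $h_k=k^{-\gamma}$. It also gives the rate
$n^{-2\beta/(2\beta+1)}$ on every class $\mathcal H(\beta,L)$.

\subsection{Number of selections}
Let $\sigma(N):=\#\{j\ge1:\tau_j\le N\}$. We always have $\sigma(N)\le\log_2N$. We obtain the
exact order under a condition on the Fourier tail.

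\begin{assumption}\label{Atail}
The density $f$ is bounded, and one of the following holds as $D\to\infty$:
\begin{itemize}
\item[(P)] $B(D)=D^{-2\beta+o(1)}$ for some $\beta>0$;
\item[(E)] $B(D)=\exp(-D^{r+o(1)})$ for some $r>0$.
\end{itemize}
\end{assumption}

For $N\ge16$, define
\[
\mathcal C_f(N):=\frac{\log\log N}{\log\frac{4\beta+2}{4\beta+1}}\ \text{ in case (P)},\qquad
\mathcal C_f(N):=\frac{2r\log N}{\log\log N}\ \text{ in case (E)}.
\]
The Laplace density satisfies (P) with $\beta=3/2$. The Gaussian density satisfies (E) with
$r=2$.

\begin{theorem}\label{count}
Under Assumption \ref{Atail},
\[
\lim_{n\to\infty}\frac{\E\|\widehat f_{n,\widehat{\mathbf h}}-f\|_2^2}{R_n^{\WW}(f)}=1
\qquad\text{and}\qquad
\limsup_{N\to\infty}\frac{\sigma(N)}{\mathcal C_f(N)}\le1\quad\text{almost surely.}
\]
\end{theorem}

\noindent\textbf{Remark.} At time $k$, about $D\approx kR_k^{\PR}(f)$ frequencies are in use,
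and one has to know their energy with an error smaller than $D/k$. A sample of size $n$ gives
the precision $\sqrt D/n$. A selection made at time $n$ therefore remains valid until
$k\approx n\sqrt D$. In case (P), this is $k\approx n^{(4\beta+2)/(4\beta+1)}$. Smoother
densities need more selections because they involve fewer frequencies.

\section{A lower bound on the number of selections}\label{lower}
We now allow arbitrary kernels, and we allow the estimate to be recomputed from scratch at
each selection. A \emph{planned procedure} consists of stopping times
$0=\tau_0<\tau_1<\cdots$ and of estimators $\widehat f_k\in\mathbb L^2(\R)$, with
$\widehat f_0=0$, such that:
\begin{itemize}
\item at time $\tau_j$, the procedure chooses the next selection time
$\tau_{j+1}\le\infty$ and kernels $\mathcal K_k\in\mathbb L^2(\R)$ for
$\tau_j<k<\tau_{j+1}$, all of them $\mathcal F_{\tau_j}$-measurable;
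\item for $\tau_j<k<\tau_{j+1}$, it puts
$\widehat f_k=\frac{k-1}k\widehat f_{k-1}+\frac1k\mathcal K_k(\cdot-X_k)$;
\item at a selection time $k=\tau_j$, $\widehat f_k$ is any measurable function of
$X_1,\dots,X_k$.
\end{itemize}
The list of times stops if one of them is infinite, and $\sigma(N)$ is defined as before. The
rule of Section \ref{online} is a planned procedure. So are the two strategies of \cite{CM},
which have $\sigma(N)\le1$ and $\sigma(N)\sim N$ respectively.

A procedure is \emph{competitive} if for every $A$ there is $c$ such that
\[
\MISE_n(g)\le c\Big(R_n^{\PR}(g)+\frac{(\log\log n)^c}n\Big)
\quad\text{whenever }\|g\|_\infty\le A\text{ and }n\ge16.
\]
It is \emph{rate-adaptive below $\beta$} if, for all $\beta'\in(0,\beta)$ and $L>0$,
\[
\sup_{g\in\mathcal H(\beta',L)}\MISE_n(g)\le n^{-\frac{2\beta'}{2\beta'+1}+o(1)}.
\]

\begin{theorem}\label{lowerthm}
Let $f$ satisfy Assumption \ref{Atail} and be bounded away from zero on some non-trivial
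interval. Consider a planned procedure which is competitive or, in case (P), rate-adaptive
below $\beta$. Then, for every $\varepsilon>0$,
\[
\P_f\big(\sigma(N)\ge(1-\varepsilon)\,\mathcal C_f(N)\big)\longrightarrow1
\quad\text{as }N\to\infty.
\]
\end{theorem}

The bound holds at each such density, and not only in the worst case. The rule of Section
\ref{online} is competitive by Theorem \ref{upper}, which gives the following.

\begin{corollary}
For $f$ as in Theorem \ref{lowerthm}, the rule of Section \ref{online} satisfies
$\sigma(N)/\mathcal C_f(N)\to1$ in probability.
\end{corollary}

\noindent\textbf{Remark.} In particular, a procedure which is frozen for ever after a bounded
number of selections cannot be rate-adaptive. On the other hand, in case (P), asking for the
exact oracle risk requires no more selections, to first order, than asking for the minimax
rates up to a factor $n^{o(1)}$.

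\section{Concluding remarks}\label{conclusion}
With the sinc kernel, neither the recursive form nor the online choice of the bandwidths
increases the MISE to first order, provided that $f$ is bounded and
$nR_n^{\PR}(f)/(\log\log n)^6\to\infty$. Under the conditions of Theorem \ref{lowerthm}, the
number of selections that this requires is determined to first order as well.

These results have limits. Theorem \ref{identity} relies on nested orthogonal projections. Its
proof applies to trigonometric or wavelet projections, but not to Gaussian or other
finite-order convolution kernels. The constants in (\ref{safe}) are chosen for the proof and
would be very conservative in practice. Each selection reads the past sample, so we make no
claim on memory. Finally, Theorem \ref{lowerthm} does not cover procedures which monitor the
data continuously and are charged only when they change their plan.

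\section{Proofs}\label{proofs}
We use the following consequence of Plancherel's formula. For deterministic
$\mathcal K_1,\dots,\mathcal K_m\in\mathbb L^2(\R)$ and $\mu:=m^{-1}\sum_k\mathcal K_k^*$,
\begin{equation}\label{planch}
\E_g\Big\|\sum_{k=1}^m\big(\mathcal K_k(\cdot-X_k)-g\big)\Big\|_2^2
=m^2\int|1-\mu|^2|g^*|^2+\sum_{k=1}^m\int|\mathcal K_k^*|^2(1-|g^*|^2).
\end{equation}
For real $m\ge0$, put
\[
\Phi(m):=\min_{D\ge0}\big(mB(D)+V(D)\big),
\]
so that $\Phi(m)=mR_m^{\PR}(f)$ for integers $m\ge1$. As a minimum of non-negative,
non-decreasing affine functions, $\Phi$ is non-negative, non-decreasing and concave. Put also
\[
\mathcal L_k(D):=2kB(D)+D,\qquad G(k):=\min_{D\ge0}\mathcal L_k(D).
\]
Since $V(D)=D+B(D)-\|f\|_2^2$,
\begin{equation}\label{LG}
(2k-1)R_{2k-1}(1/D)=\mathcal L_k(D)-\|f\|_2^2,\qquad G(k)=\Phi(2k-1)+\|f\|_2^2.
\end{equation}

\subsection{Proof of Theorem \ref{identity}}
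Let $D_k:=1/h_k$ and $S_k:=k(\widehat f_{k,\mathbf h}-f)$, with $S_0:=0$. Then
$S_k=S_{k-1}-r_k+\xi_k$, where
\[
r_k:=f-\Pi_{D_k}f,\qquad\xi_k:=K_{h_k}(\cdot-X_k)-\Pi_{D_k}f.
\]
Conditionally on $\mathcal F_{k-1}$, the functions $S_{k-1}$ and $r_k$ are fixed, while
$\xi_k$ is centered and $\|\xi_k\|_2^2$ has mean $V(D_k)$. Hence
\[
\E(\|S_k\|_2^2\mid\mathcal F_{k-1})=\|S_{k-1}\|_2^2-2\langle S_{k-1},r_k\rangle+B(D_k)+V(D_k).
\]
Since $D_l\le D_k$ for $l<k$, the estimator $\widehat f_{k-1,\mathbf h}$ lies in the range of
$\Pi_{D_k}$, and is therefore orthogonal to $r_k$. So
$\langle S_{k-1},r_k\rangle=-(k-1)\langle f,r_k\rangle=-(k-1)B(D_k)$, and
\[
\E(\|S_k\|_2^2\mid\mathcal F_{k-1})=\|S_{k-1}\|_2^2+(2k-1)B(D_k)+V(D_k).
\]
All the terms are non-negative. We take expectations and sum over $k$. \hfill$\Box$

\subsection{Proof of Corollary \ref{oracle}}
(1) Let $D$ minimize $\mathcal L_k$ and $D'$ minimize $\mathcal L_{k'}$, with $k<k'$. Adding
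the two optimality inequalities gives $B(D')\le B(D)$. If $D'<D$, then
$\mathcal L_k(D')<\mathcal L_k(D)$, which is impossible. So $(h_k^\circ)$ is non-increasing.
By Theorem \ref{identity}, its MISE is $R_n^{\WW}(f)$, and this is minimal under Assumption
\ref{Aonline}. A deterministic sequence $h_1,\dots,h_n$ can be sorted without changing the
MISE at time $n$, because the observations are exchangeable.

(2) We have $n^2R_n^{\WW}(f)=\sum_{k\le n}\Phi(2k-1)$, and the mean of $1,3,\dots,2n-1$ is
$n$. By concavity, the sum is at most $n\Phi(n)=n^2R_n^{\PR}(f)$. Conversely,
$\Phi(m)\ge\min(m/n,1)\Phi(n)$, and $\sum_{k\le n}\min((2k-1)/n,1)$ equals $3n/4$ for even $n$
and $(3n^2+1)/(4n)$ for odd $n$.

(3) Minimizing $(m+1)B(D)+D$ gives $\Phi(m)\sim c'm^\gamma$ for some $c'>0$. It remains to use
$\sum_{k\le n}(2k-1)^\gamma\sim2^\gamma n^{1+\gamma}/(1+\gamma)$. \hfill$\Box$

\subsection{Proof of Proposition \ref{other}}
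Let $\mu:=n^{-1}\sum_k\mathcal K_k^*$. By (\ref{planch}) and convexity, the expectation in the
statement is at least
\[
\int(1-\mu)^2|f^*|^2+\frac1n\int\mu^2(1-|f^*|^2).
\]
Put $u:=(\frac54\mu-\frac14)_+$. Then $0\le1-u\le\frac54(1-\mu)$. Also
$u\le\frac{25}{16}\mu^2$, because $(\frac54\mu-\frac12)^2\ge0$.

Let $U$ be uniform on $(0,1)$, and let $D_k$ be the length of the bounded symmetric interval
$\{t:nu(t)\ge k-U\}$. The proportion of these $n$ intervals which contain $t$ is
$v(t):=\lfloor nu(t)+U\rfloor/n$. It has mean $u(t)$ and variance at most $1/(4n^2)$. For each
value of $U$, Corollary \ref{oracle} and (\ref{planch}) give
\[
R_n^{\WW}(f)\le\int(1-v)^2|f^*|^2+\frac1n\int v\,(1-|f^*|^2).
\]
Averaging over $U$ ends the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{upper}}
In this proof, $C,C_1,\dots$ depend only on $A$, and $C_\varepsilon$ depends only on $A$ and
$\varepsilon$. Note that $\|f\|_2^2\le A$ and $G(k)\le\mathcal L_k(0)\le2kA$.

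\subsubsection{Steps of the proof}
The proof rests on the following lemma, which holds simultaneously for all possible selection
times and all future times.

\begin{lemma}\label{basic}
There is a random variable $\Lambda\ge0$ with $\E e^\Lambda\le2$ such that the following holds
almost surely. Let $n\ge16$ be a power of $2$, and let $k>n$ satisfy $G(k)+1\le n^2$. Then
$x:=\mathcal L_k(\widehat D_{n,k})$ satisfies
\begin{equation}\label{star}
x\le G(k)+1+C_1\,\frac kn\,\big(\lambda_n(x)+\Lambda\big)^2\sqrt x.
\end{equation}
\end{lemma}

\noindent\textbf{Step 1.} We show that if $n\ge16$ is a power of $2$ and $k$ is safe at time
$n$, then $x:=\mathcal L_k(\widehat D_{n,k})$ satisfies
\begin{equation}\label{onestep}
x\le(1+\varepsilon)G(k)+C_\varepsilon(\log\log n)^6+e^\Lambda.
\end{equation}
The function $\varrho_n$ is non-decreasing on $[1,\infty)$, because $\lambda_n\ge6$. Since
$1\le\widehat D_{n,k}\le\min(x,n^2)$, condition (\ref{safe}) implies
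\[
\frac kn\le\max\big(2,\varrho_n(x)\big)\qquad\text{and}\qquad
k\le\max\Big(2n,\frac{n^2}{(\log\log n)^3}\Big).
\]
So there is $n_0=n_0(A)$ such that $G(k)+1\le n^2$ whenever $n\ge n_0$. If $n<n_0$, then
$x\le2kA+n^2\le C$ and there is nothing to prove. For $n\ge n_0$, inequality (\ref{star})
holds, and we distinguish four cases.
\begin{itemize}
\item If $\lambda_n(x)\le\Lambda$, then $x\le e^\Lambda$.
\item If $\lambda_n(x)\le8C_1/\varepsilon$, then $x\le e^{8C_1/\varepsilon}$.
\item If $\varrho_n(x)\le2$, then $x^{1/6}\le2^{1/3}(6+\log x+\log\log n)$, and so
$x\le C(\log\log n)^6$.
\item Otherwise, $k/n\le\varrho_n(x)$, and the last term of (\ref{star}) is at most
$4C_1x/\lambda_n(x)\le\varepsilon x/2$. Hence $x\le(1+\varepsilon)(G(k)+1)$.
\end{itemize}
This proves (\ref{onestep}).

\medskip\noindent\textbf{Step 2.} Fix $N\ge16$. The function $G$ is non-decreasing, and
$\mathcal L_l(1)\le32A+1$ for $l\le16$. So Step 1 gives, for every $l\le N$,
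\[
\mathcal L_l(\widehat D_l)-G(l)\le\Delta:=\varepsilon G(N)+C_\varepsilon(\log\log N)^6+e^\Lambda.
\]
Let $k\le N$, and let $l\le k$ be such that $1/\widehat h_k=\widehat D_l$. Then
$B(\widehat D_l)\le B(\widehat D_k)$, whence
\[
\mathcal L_k(\widehat D_l)-\mathcal L_k(\widehat D_k)
\le\mathcal L_l(\widehat D_l)-\mathcal L_l(\widehat D_k)
\le\mathcal L_l(\widehat D_l)-G(l)\le\Delta.
\]
Therefore $\mathcal L_k(1/\widehat h_k)-G(k)\le2\Delta$.

\medskip\noindent\textbf{Step 3.} By Theorem \ref{identity} and (\ref{LG}),
\[
\E\|\widehat f_{N,\widehat{\mathbf h}}-f\|_2^2-R_N^{\WW}(f)
=\frac1{N^2}\sum_{k=1}^N\E\big(\mathcal L_k(1/\widehat h_k)-G(k)\big)\le\frac{2\,\E\Delta}N.
\]
By concavity of $\Phi$ and Corollary \ref{oracle}(2),
\begin{equation}\label{GR}
G(N)\le2\Phi(N)+A\le\tfrac83NR_N^{\WW}(f)+A.
\end{equation}
Since $\E e^\Lambda\le2$, the theorem follows on replacing $\varepsilon$ by $3\varepsilon/16$.
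\hfill$\Box$

\subsubsection{Proof of Lemma \ref{basic}}
We use the inequality of Houdr\'e and Reynaud-Bouret \cite[Theorem 3.4]{HRB} in the following
form. Let $H$ be bounded and symmetric, with $\E H(x,X_1)=0$ for every $x$. For a universal
constant $\mathfrak c$ and every $\lambda>0$, with probability at least $1-6e^{-\lambda}$,
\[
\Big|\sum_{1\le i<j\le n}H(X_i,X_j)\Big|
\le\mathfrak c\big(a_1\sqrt\lambda+a_2\lambda+a_3\lambda^{3/2}+a_4\lambda^2\big).
\]
Here $a_1^2=n^2\E H(X_1,X_2)^2$, $a_3^2=n\sup_x\E H(x,X_1)^2$, $a_4=\|H\|_\infty$, and $a_2$ is
$n$ times the norm of $H$ as an operator on $\mathbb L^2(f(x)dx)$. In particular, $a_2\le a_1$.

Let $D\in\{1,\dots,n^2\}$ and
\[
H(x,y):=K_{1/D}(x-y)-\Pi_Df(x)-\Pi_Df(y)+Q(D).
\]
Writing $\nu_n(g):=n^{-1}\sum_{i\le n}(g(X_i)-\E g(X_i))$, we have
\begin{align*}
\widehat Q_n(D)&=Q(D)+2\nu_n(f)+Z_n(D),\\
Z_n(D)&:=\frac2{n(n-1)}\sum_{i<j}H(X_i,X_j)-2\nu_n(f-\Pi_Df).
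\end{align*}
For the first term of $Z_n(D)$, we have $\|H\|_\infty\le4D$ and
\[
\E H(x,X_1)^2\le2A\|K_{1/D}\|_2^2+2AQ(D)\le4AD.
\]
For the second, $\|f-\Pi_Df\|_\infty\le A+\sqrt{AD}$ and $\E(f-\Pi_Df)^2(X_1)\le AB(D)$. We
apply the above inequality to the first term and Bernstein's inequality to the second, and we
use $D/n^2\le\sqrt D/n$. For $\lambda\ge1$, with probability at least $1-8e^{-\lambda}$,
\[
|Z_n(D)|\le C\lambda^2\Big(\frac{\sqrt D}n+\sqrt{\frac{B(D)}n}\Big).
\]
Let $\Lambda$ be the smallest $y\ge0$ such that this bound holds with
$\lambda=2(\lambda_n(D)+y)$, for all $n=2^i\ge16$ and all $D\le n^2$. Then
\[
\P(\Lambda>y)\le8e^{-12-2y}\sum_{i\ge4}\sum_{D\ge1}\frac1{(i\log2)^2D^2}\le e^{-2y},
\]
so that $\E e^\Lambda\le2$. As $D\le\mathcal L_k(D)$ and $kB(D)\le\mathcal L_k(D)$, we get for
all such $n$ and $D$, and all $k>n$,
\begin{equation}\label{Zbound}
2k|Z_n(D)|\le C\,\frac kn\,\big(\lambda_n(\mathcal L_k(D))+\Lambda\big)^2\sqrt{\mathcal L_k(D)}.
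\end{equation}

Rounding up a minimizer of $\mathcal L_k$ gives an integer $D^\circ\ge1$ with
$D^\circ\le\mathcal L_k(D^\circ)\le G(k)+1\le n^2$. The criterion $D-2k\widehat Q_n(D)$ differs
from $\mathcal L_k(D)-2kZ_n(D)$ by a term which does not depend on $D$. Hence
\[
x\le\mathcal L_k(D^\circ)+2k|Z_n(\widehat D_{n,k})|+2k|Z_n(D^\circ)|.
\]
If $x\le\mathcal L_k(D^\circ)$, then (\ref{star}) is obvious. Otherwise, it follows from
(\ref{Zbound}), whose right-hand side increases with $\mathcal L_k(D)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{count}}
The next lemma gathers what we need from Assumption \ref{Atail}. We write
$\gamma:=1/(2\beta+1)$ in case (P).

\begin{lemma}\label{clock}
Under Assumption \ref{Atail}, the following statements hold.
\begin{enumerate}
\item $G(k)=k^{\gamma+o(1)}$ in case (P), and $G(k)=(\log k)^{1/r+o(1)}$ in case (E). In
particular, $G(k)\to\infty$, $G(k)=o(k)$ and $\log\log k=G(k)^{o(1)}$.
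\item For every $\eta>0$ and all large $k$, $B(D)\le G(k)/k$ implies $D\ge G(k)^{1-\eta}$.
\item There is a continuous increasing function $\theta$ on $[0,\infty)$, with
$\theta(1)=1/2$, such that
\[
k\ge n\to\infty\ \text{ and }\ \mathcal C_f(k)-\mathcal C_f(n)\to c
\quad\Longrightarrow\quad\frac{\log(k/n)}{\log G(k)}\to\theta(c).
\]
Moreover, $\mathcal C_f(2n)-\mathcal C_f(n)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. In case (P), $\mathcal L_k(k^\gamma)=k^{\gamma+o(1)}$, while
$kB(D)\ge k^{\gamma+2\beta\eta+o(1)}$ for all $D\le k^{\gamma-\eta}$. In case (E),
$kB((\log k)^{1/r+\eta})\to0$, while $kB(D)\ge k^{1-o(1)}$ for all $D\le(\log k)^{1/r-\eta}$.
These facts give (1) and (2).

We turn to (3). In case (P), $\frac{4\beta+1}{4\beta+2}=1-\gamma/2$. So
$\log n/\log k\to(1-\gamma/2)^c$, and $\theta(c)=(1-(1-\gamma/2)^c)/\gamma$. In case (E), the
hypothesis forces $\log k\sim\log n$. The derivative of $y/\log y$ is equivalent to $1/\log y$,
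so that $2r\log(k/n)/\log\log k\to c$, and $\theta(c)=c/2$. The last claim is immediate in both
cases.
\end{proof}

By (\ref{GR}) and Lemma \ref{clock}(1), $nR_n^{\WW}(f)/(\log\log n)^6\to\infty$. The first
assertion of the theorem thus follows from Theorem \ref{upper} and Corollary \ref{oracle}(1).

For the second, fix a sample path on which $\Lambda<\infty$ and the conclusion of Lemma
\ref{basic} holds. Fix $c\in(0,1)$ and $\vartheta\in(\theta(c),1/2)$. Let $n$ be a large power
of $2$, and let $k>n$ satisfy $\mathcal C_f(k)\le\mathcal C_f(n)+c$. We show that $k$ is safe at
time $n$. All the $o(1)$ terms below are uniform in $k$.

By Lemma \ref{clock}(3) and a subsequence argument, $k/n\le G(k)^\vartheta$ when $n$ is large.
Since $G(k)+1\le k$, this gives $k\le n^2$, and Lemma \ref{basic} applies. Suppose that
$x=\mathcal L_k(\widehat D_{n,k})$ exceeds $2G(k)$. Then (\ref{star}) and Lemma \ref{clock}(1)
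give
\[
x\le x/2+1+x^{\vartheta+1/2+o(1)},
\]
which is impossible for large $n$. Hence $x\le2G(k)$. It follows that
$\widehat D_{n,k}\le2G(k)$ and $B(\widehat D_{n,k})\le G(k)/k$. By Lemma \ref{clock}(2),
$\widehat D_{n,k}=G(k)^{1+o(1)}$, and so
\[
\varrho_n(\widehat D_{n,k})=G(k)^{1/2+o(1)}\ge k/n.
\]
Thus $k$ is safe at time $n$.

By construction, some $k\in(\tau_j,2\tau_{j+1}]$ is not safe at time $\tau_j$. Therefore
$\mathcal C_f(2\tau_{j+1})>\mathcal C_f(\tau_j)+c$ for all large $j$. Using the last claim of
Lemma \ref{clock}, we obtain
\[
\liminf_{j\to\infty}\big(\mathcal C_f(\tau_{j+1})-\mathcal C_f(\tau_j)\big)\ge c.
\]
So $\limsup\sigma(N)/\mathcal C_f(N)\le1/c$, and we let $c$ increase to $1$. \hfill$\Box$

\subsection{Proof of Theorem \ref{lowerthm}}
\subsubsection{Steps of the proof}
The main point is that a plan cannot last much longer than allowed by (\ref{safe}).

\begin{lemma}\label{life}
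Under the hypotheses of Theorem \ref{lowerthm}, let $n,N\to\infty$ in such a way that
$\log(N/n)/\log G(N)\to\vartheta>1/2$. Then the $\P_f$-probability that no selection time
falls in $(n,N]$ tends to $0$.
\end{lemma}

Fix $c>1$, and let $n_i$ be the smallest integer $n\ge16$ such that $\mathcal C_f(n)\ge ci$.
Then $\mathcal C_f(n_i)=ci+o(1)$. By Lemma \ref{clock}(3), Lemma \ref{life} applies to the
windows $(n_i,n_{i+1}]$, with $\vartheta=\theta(c)>1/2$. The number of these disjoint windows
contained in $[1,N]$ is equivalent to $\mathcal C_f(N)/c$. The expected number of those which
contain no selection time is $o(\mathcal C_f(N))$. Markov's inequality gives
\[
\sigma(N)\ge(1/c-o_{\P}(1))\,\mathcal C_f(N),
\]
and $c>1$ is arbitrary. \hfill$\Box$

\subsubsection{Proof of Lemma \ref{life}}
Write $G:=G(N)$, computed for the density $f$. The constants $C$ below depend neither on
$n,N$ nor on the signs $\omega$. We may assume that $n\le N/2$. Fix $\eta>0$ such that
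$3\eta<\vartheta-1/2$ and, in case (P), $\gamma(1+4\eta)<1$. A minimizer of $\mathcal L_N$ is
at most $G$, so that
\begin{equation}\label{tailf}
B_f(G)\le G/(2N).
\end{equation}

\noindent\textbf{Step 1: perturbations that cannot be seen at time $n$.} Assume that
$f\ge c_0>0$ on $[x_0,x_0+\ell]$. Let $\psi$ be a smooth function supported in $(0,\ell)$, with
$\int\psi=0$ and $\|\psi\|_2=1$. Put
\[
M:=\lceil G^{1+2\eta}\rceil,\qquad\delta^2:=\frac{G^{1+4\eta}}N,\qquad
\psi_i(x):=\psi\big(M(x-x_0)-(i-1)\ell\big).
\]
For $\omega\in\{-1,1\}^M$, let
\[
u_\omega:=\delta\sum_{i=1}^M\omega_i\psi_i,\qquad f_\omega:=f+u_\omega.
\]
The $\psi_i$ have disjoint supports in $[x_0,x_0+\ell]$, and $\|u_\omega\|_2=\delta\to0$. For
large $N$, each $f_\omega$ is a density bounded by $\|f\|_\infty+1$. For every integer $s\ge0$,
\begin{equation}\label{tailu}
\|u_\omega-\Pi_Du_\omega\|_2^2\le(\pi D)^{-2s}\|u_\omega^{(s)}\|_2^2\le C_s\,\delta^2(M/D)^{2s}.
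\end{equation}
Let $\overline\P$ be the law of $(X_1,\dots,X_n)$ when $\omega$ is uniform and the density is
$f_\omega$. Let $b_i:=\delta^2\int\psi_i^2/f\le\delta^2/(c_0M)$. With $\omega'$ an independent
copy of $\omega$,
\[
1+\chi^2(\overline\P,\P_f^{\otimes n})
=\E\Big(1+\sum_i\omega_i\omega_i'b_i\Big)^n
\le\prod_i\cosh(nb_i)\le\exp\Big(\frac{n^2\delta^4}{2c_0^2M}\Big).
\]
Since $n\delta^2/\sqrt M=G^{1/2+3\eta-\vartheta+o(1)}\to0$, the total variation distance
between $\overline\P$ and $\P_f^{\otimes n}$ tends to $0$.

\medskip\noindent\textbf{Step 2: risk bounds.} We claim that, for $m\in\{n,N\}$,
\begin{equation}\label{risks}
m^2\MISE_m(f)=o(NG^{1+\eta}),\qquad\max_\omega\,m^2\MISE_m(f_\omega)=o(N^2\delta^2).
\end{equation}
Suppose first that the procedure is competitive. We have $mR_m^{\PR}(f)\le G$. Taking
$D=G^{1+3\eta}$, and using (\ref{tailf}) and (\ref{tailu}) with $s=1$, we also have
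\[
mR_m^{\PR}(f_\omega)\le NB_{f_\omega}(D)+D\le G+CG^{1+2\eta}+G^{1+3\eta}.
\]
As $\log\log N=G^{o(1)}$ and $N^2\delta^2=NG^{1+4\eta}$, the claim follows.

Suppose now that (P) holds and that the procedure is rate-adaptive below $\beta$. For every
$\beta'<\beta$, $f$ belongs to some class $\mathcal H(\beta',L)$. So
$m^2\MISE_m(f)\le N^{1+\gamma+o(1)}$, which gives the first bound. For the second, let
$\gamma':=1/(2\beta'+1)$. Then
\[
\delta^2M^{2\beta'}=N^{\,2\gamma\eta-1+\gamma(1+2\eta)/\gamma'+o(1)}.
\]
At $\gamma'=\gamma(1+4\eta)$, the limit of the exponent is $2\eta(\gamma-1/(1+4\eta))<0$. We can
therefore fix $\gamma'\in(\gamma,\gamma(1+4\eta))$ such that $\delta M^{\beta'}\to0$. We apply
(\ref{tailu}) with $s=0$ for $D\le M$, and with $s=\lceil\beta'\rceil$ for $D>M$. This shows
that all the $f_\omega$ belong to one fixed class $\mathcal H(\beta',L')$. Hence
$m^2\MISE_m(f_\omega)\le N^{1+\gamma'+o(1)}=o(N^2\delta^2)$, uniformly in $\omega$.

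\medskip\noindent\textbf{Step 3: under $f$, the planned kernels pass few frequencies.} Let
$\mathcal A$ be the event that no selection time falls in $(n,N]$. Then
$\mathcal A\in\mathcal F_n$, and on $\mathcal A$ the kernels
$\mathcal K_{n+1},\dots,\mathcal K_N$ are $\mathcal F_n$-measurable. On this event, put
$\mu:=(N-n)^{-1}\sum_{n<k\le N}\mathcal K_k^*$. For any density $g\in\mathbb L^2(\R)$, we have
on $\mathcal A$
\[
N(\widehat f_N-g)-n(\widehat f_n-g)=\sum_{n<k\le N}\big(\mathcal K_k(\cdot-X_k)-g\big).
\]
Applying (\ref{planch}) conditionally on $\mathcal F_n$, and then convexity, we obtain
\begin{multline}\label{cond}
\E_g\Big[\mathbf 1_{\mathcal A}\Big(\frac{N^2}4\int|1-\mu|^2|g^*|^2
+\frac N2\int|\mu|^2(1-|g^*|^2)\Big)\Big]\\
\le2N^2\MISE_N(g)+2n^2\MISE_n(g).
\end{multline}
Let $J:=\{t:|t|>G/2\}$. By the Riemann-Lebesgue lemma, $|f^*|^2\le1/2$ on $J$ for large $N$.
Define
\[
\mathcal A':=\mathcal A\cap\Big\{\int_J|\mu|^2\le G^{1+\eta}\Big\}\in\mathcal F_n.
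\]
By (\ref{cond}) with $g=f$ and by (\ref{risks}), $\P_f(\mathcal A\setminus\mathcal A')\to0$.

\medskip\noindent\textbf{Step 4: under most $f_\omega$, such kernels leave a large bias.} We
have $|\psi_i^*(t)|=M^{-1}|\psi^*(t/M)|$, and $\E|\sum_i\omega_ia_i|^4\le3(\sum_i|a_i|^2)^2$ for
complex numbers $a_i$. So the mean of $\int|u_\omega^*|^4$ over $\omega$ is at most
$C\delta^4/M$. Call $\omega$ \emph{good} if
\[
\int|u_\omega^*|^4\le\delta^4G^{\eta/2}/M.
\]
By Markov's inequality, the proportion of good $\omega$ tends to $1$.

On $\mathcal A'$, the set $T:=J^c\cup\{t\in J:|\mu(t)|>1/2\}$ has Lebesgue measure at most
$5G^{1+\eta}$. If $\omega$ is good, the Cauchy-Schwarz inequality gives
\[
\int_T|u_\omega^*|^2\le\delta^2\big(5G^{1+3\eta/2}/M\big)^{1/2}=o(\delta^2).
\]
By (\ref{tailf}), $\int_{T^c}|f^*|^2\le G/(2N)=o(\delta^2)$. Since $\|u_\omega\|_2=\delta$, it
follows that $\int_{T^c}|f_\omega^*|^2\ge\delta^2/2$ for large $N$. As $|1-\mu|\ge1/2$ on $T^c$,
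we get, on $\mathcal A'$ and for every good $\omega$,
\[
\int|1-\mu|^2|f_\omega^*|^2\ge\delta^2/8.
\]
By (\ref{cond}) with $g=f_\omega$ and by (\ref{risks}), $\P_{f_\omega}(\mathcal A')\to0$
uniformly over the good $\omega$. Hence $\overline\P(\mathcal A')\to0$. Since
$\mathcal A'\in\mathcal F_n$, Step 1 gives $\P_f(\mathcal A')\to0$. Together with Step 3, this
proves that $\P_f(\mathcal A)\to0$. \hfill$\Box$

\end{document}
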